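# On the Sum Capacity of a MAC as a Function of Its Feedback Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K$-user discrete memoryless multiple-access channel (MAC) is considered in which noiseless feedback reaches only a set $S$ of the encoders. The possible dependence of the average-error sum capacity $C(S)$ on $S$ is determined, up to scaling and closure. For every channel, $C$ is monotone, and the full-feedback sum capacity splits into $K$ nonnegative shares such that each share is at most $C(\emptyset)$ and the shares of each set $S$ total at most $C(S)$. When the alphabets may be arbitrarily large, there is no other constraint. In particular, there are two-user channels on which either link alone gives an arbitrarily small relative gain, while the two together almost double the sum capacity. A corresponding characterization of entire capacity regions is proved for families whose single-link regions are nested.

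## I. Introduction

Consider a MAC in which each encoder is connected to the channel output through a switch. Gaarder and Wolf [1] found that closing the switches can enlarge the capacity region, and Cover and Leung (CL) [2] gave a general achievable region for two users. Willems and van der Meulen [3] showed that one closed switch, at either encoder, suffices for the whole CL region. Lapidoth and Wigger [4] showed that one link can achieve more than that region on the Gaussian MAC.

The standard outer bounds rest on cut sets and dependence balance [5], [6]. Other variants of MAC feedback are compared in [7], [8], and different placements of feedback links in the two-user interference channel are compared in [9].

Heidari, Shirani and Pradhan [10] draw the three-user problem with one switch per encoder, and their main example closes only the third. That example has two parallel channels. The first lets user 3 learn the sum of the other users' codewords. The second carries information only when user 3 supplies this sum. The channel is thus built to reward one particular switch. This suggests a question: *which patterns of reward can a channel have?* Equivalently, which set functions $S\mapsto C(S)$ occur?

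In this work, we answer the question for every $K$, up to scaling and closure. Besides monotonicity and the cut-set bound, there is one more family of constraints. For three users it includes
$$2C(\{1,2,3\})\le C(\{1,2\})+C(\{1,3\})+C(\{2,3\}).$$
Every set function obeying the constraints is a limit of scaled sum capacities. We know of no earlier characterization of this kind, even for two users.

Our construction keeps the two-channel layout of [10]. Its second channel erases inputs according to a random-like table, an idea used by Noorzad, Effros, Langberg and Ho [11] to study a cooperation facilitator. A related locked channel is used in [12] for non-signaling assistance.

The main difficulty is the converse: feedback to the wrong users must be of almost no help, for all codes and all blocklengths. We prove this by simulating many alternative transmissions at a small cost in entropy, and then reconstructing a user's input from them. The simulation combines the pairwise independent sampling used in the proof of the Goldreich–Levin theorem [13] with one-shot channel simulation [14], [15].

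Section II gives the model and Section III the constraints. Section IV presents the construction and its converse. Section V contains the main result, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries and Model

Fix $K\ge2$ and write $[K]=\{1,\dots,K\}$. Logarithms are binary. For $r\in\mathbb R^K$, let $r(S)=\sum_{i\in S}r_i$, and let $r|_S$ be $r$ with the coordinates outside $S$ set to zero. The subscript $-i$ refers to all users except $i$.

A MAC is a memoryless channel $W(y|x_1,\dots,x_K)$ with finite alphabets. The messages $M_1,\dots,M_K$ are independent and uniform.

**Definition 1.** In a code with feedback set $S\subseteq[K]$, the input of user $i$ at time $t$ is a function of $(M_i,Y^{t-1})$ if $i\in S$, and of $M_i$ alone otherwise. The region $\mathcal C(S)$ is the closure of the set of rate vectors achievable with average error probability tending to zero as the blocklength $N$ grows. The sum capacity is $C(S)=\max\{R([K]):R\in\mathcal C(S)\}$. If $C(\emptyset)>0$, the *profile* of the channel is the function $S\mapsto C(S)/C(\emptyset)$.

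Throughout, $T=[K]\setminus S$ is the set of users without feedback.

## III. Constraints on the Capacity Regions

**Proposition 1.** For every MAC the following hold.

- **(C1)** If $S\subseteq S'$, then $\mathcal C(S)\subseteq\mathcal C(S')$.
- **(C2)** If $R\in\mathcal C([K])$, then $R|_S\in\mathcal C(S)$ for every $S$.
- **(C3)** If $R\in\mathcal C([K])$, then $R|_{\{i\}}\in\mathcal C(\emptyset)$ for every $i$.

*Proof.* See Appendix A. ∎

Properties (C1) and (C3) are standard. Property (C2) says that users without messages can give up their feedback, provided all users with messages keep theirs. This needs proof, because a user without a message may still help by adapting its input to the output.

## IV. A MAC with Prescribed Capacity Regions

In this section, $\mathcal R(S)\subseteq[0,1]^K$, $S\subseteq[K]$, are nonempty compact convex sets that are closed under decreasing coordinates within $[0,1]^K$. We assume that they satisfy (C1)–(C3), with $\mathcal R$ in place of $\mathcal C$, and that
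$$\mathcal R(\{1\})\subseteq\mathcal R(\{2\})\subseteq\dots\subseteq\mathcal R(\{K\}).\tag{1}$$

Fix a finite nonempty set of *modes* $(A,r)$, each with $A\subseteq[K]$ and $r\in\mathcal R(A)$. For a large integer $b$ and $1\le j\le K+1$, put
$$\ell_j=b^j,\quad \ell=\ell_{K+1},\quad n=4^{\ell},\quad D_j=\Big\lceil\frac{(K+2)n}{\ell_j}\Big\rceil,\quad \varepsilon=b^{-1/2},\quad \mathcal X=\mathbb F_2^n .$$
Constants in $O(\cdot)$ depend only on $K$ and the number of modes.

**Definition 2.** A function $\psi:\mathcal X\times\mathcal X'\to\mathbb F_2^{\ell_j}$ is *$j$-separating* if, for every $B\subseteq\mathcal X'$ with $|B|\ge D_j$, fewer than $D_j$ values of $x$ make $\psi(x,\cdot)$ constant on $B$. A function $G:\mathcal X^K\to\mathbb F_2^\ell$ is *good* if, for each $i$, it is $(K+1)$-separating as a function of $(x_i,x_{-i})$.

Suppose $|\mathcal X'|\le2^{(K-1)n}$. By a union bound over $D_j\times D_j$ rectangles, a uniformly random $\psi$ fails to be $j$-separating with probability at most
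$$2^{KnD_j-\ell_jD_j(D_j-1)}\le2^{-n}.$$
Hence a uniformly random $G$ is good with probability at least $1-K2^{-n}$. For each $j\in[K]$ we can also fix a $j$-separating function $\phi_j:\mathcal X\times\mathcal X\to\mathbb F_2^{\ell_j}$.

**Example 1.** The MAC has two parallel components.

In the first channel, user $i$ inputs a *request* $u_i\in\mathcal X$. At each use, the channel draws independent uniformly random functions $G:\mathcal X^K\to\mathbb F_2^\ell$ and $h_{jk}:\mathcal X\to\mathbb F_2^{\ell_j}$, for all ordered pairs $j\ne k$. It outputs these functions together with the *checks*
$$c=G(u_1,\dots,u_K),\qquad c_{jk}=\phi_j(u_j,u_k)+h_{jk}(u_j).$$

In the second channel, user $i$ inputs a mode, a *payload* $x_i\in\mathcal X$, a *ticket*, and *keys* $z_{ik}\in\mathbb F_2^{\ell_i}$ for $k\ne i$. A ticket is a pair consisting of a function $\mathcal X^K\to\mathbb F_2^\ell$ and an element of $\mathbb F_2^\ell$. The channel *opens in mode $(A,r)$* if all of the following hold.

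- **(a)** All users name the mode $(A,r)$, and each $x_i$ vanishes outside its first $\lfloor nr_i\rfloor$ coordinates.
- **(b)** If $A\ne\emptyset$, the users in $A$ all present the same ticket $(G',c')$, the function $G'$ is good, and $G'(x_1,\dots,x_K)=c'$.
- **(c)** If $A=\{j\}$, then $z_{jk}=\phi_j(x_j,x_k)$ for all $k\ne j$.

In that case the channel outputs the mode and all the payloads. Otherwise it outputs an erasure. Its *state* is the mode in which it opens, or "closed".

Condition (c) is included because a lone ticket holder could otherwise tailor the ticket to its own payload.

**Lemma 1.** For every mode $(S,r)$, the rates $R_i=(1-K2^{-n})\lfloor nr_i\rfloor$ form a point of $\mathcal C(S)$.

*Proof.* All users name the mode $(S,r)$. Each sends as its request the payload that it will send one step later. At that later step, each $j\in S$ presents the pair $(G,c)$ just fed back, and the keys $z_{jk}=c_{jk}+h_{jk}(u_j)$. The channel opens exactly when $G$ is good, or always if $S=\emptyset$. Each user therefore sees a memoryless erasure channel with erasure probability at most $K2^{-n}$. ∎

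### A. Converse

The first channel reveals little about the requests, but a little is enough to open the second channel. So counting information does not suffice. We need the following lemma, whose point is that each extra copy of a random function, together with its value at a secret point, can cost $O(1)$ bits instead of $\ell$ bits.

**Lemma 2.** Let $\Theta,V_0,g_1,\dots,g_m$ be independent and finite-valued. Suppose each $g_s$ is a uniformly random function from a finite set to a binary vector space of dimension at most $\ell$. Let $U_s$ be a point of its domain determined by $\Theta$. Put $V=(V_0,g_1,\dots,g_m)$, let $\sigma$ be a function of $(\Theta,V)$, and let $\nu,d$ be positive integers with $\nu<2^d$.

On an extension of the probability space there exist $\Gamma'$ independent of $(\Theta,V)$, a discrete $\Lambda'$, and copies $V^a=(V_0^a,g_1^a,\dots,g_m^a)$, $1\le a\le\nu$, such that:

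1. Given $(\Theta,V)$, the copies are pairwise independent, each with law $P_{V|\Theta,\sigma}$.
2. All $V^a$ and all values $g_s^a(U_s)$ are functions of $(\Gamma',\Lambda')$.
3. $H(\Lambda')\le md\ell2^\ell+\nu\big(3H(\sigma|\Theta)+7(m+1)\big)$.

*Proof.* See Appendix B. ∎

Now fix $S$ and any code of length $N$ for Example 1. Let $X_{i,t}$ be the payload of user $i$ at time $t$. Let $\hat X_{i,t}$ equal $X_{i,t}$ if the second channel opens, and an erasure otherwise.

**Lemma 3.** On an extension of the probability space there exist $\Gamma$ independent of the messages, $\Lambda$ with $H(\Lambda)=O(\varepsilon nN)$, and lists $\mathcal L_{i,t}\subseteq\mathcal X$ of size at most $2^{O(\varepsilon n)}$, such that:

1. $(\Gamma,\Lambda)$ determines all states and all outputs of the first channel.
2. $\mathcal L_{i,t}$ is a function of $(M_{-i},\Gamma,\Lambda,\hat X_i^{t-1})$.
3. Put $Q_t=\{i:X_{i,t}\notin\mathcal L_{i,t}\}$. For each $t$, the following holds with probability $1-O(\varepsilon)$: if the channel opens at time $t$ in a mode $(A,r)$ with $r\notin\mathcal R(S)$, then $Q_t\subseteq S$ or $|Q_t|\le1$.

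*Proof.* See Appendix C. ∎

The two alternatives in part 3 correspond to (C2) and (C3).

**Lemma 4.** For every $R\in\mathcal C(S)$ there is $\rho\in\mathcal R(S)$ with $R_i\le n\rho_i+O(\varepsilon n)$ for all $i$.

*Proof.* Define $\rho_t=r|_{Q_t}$ if the channel opens at time $t$ in mode $(A,r)$, and $\rho_t=0$ otherwise. By induction on time, $Y^N$ is a function of $(M_{-i},\Gamma,\Lambda,\hat X_i^N)$. Since $M_i$ is independent of $(M_{-i},\Gamma)$,
$$I(M_i;Y^N)\le H(\Lambda)+\sum_{t=1}^NH(\hat X_{i,t}\mid M_{-i},\Gamma,\Lambda,\hat X_i^{t-1}).$$

In each summand, the conditioning determines the state and the list. One more bit tells whether the payload is on the list. If it is, $O(\varepsilon n)$ bits identify it. If it is not and the channel is open, $nr_i$ bits do. Thus
$$\frac1N I(M_i;Y^N)\le\frac nN\sum_{t=1}^N\mathbb E\rho_{t,i}+O(\varepsilon n).$$

On the event in part 3 of Lemma 3 we have $\rho_t\in\mathcal R(S)$. This follows from downward closure when $r\in\mathcal R(S)$, and from (C1)–(C3) otherwise. Replacing $\rho_t$ by $0$ outside that event changes its mean by $O(\varepsilon)$. After this replacement, the average of the means lies in $\mathcal R(S)$ by convexity. Fano's inequality and compactness finish the proof. ∎

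## V. The Set of All Profiles

**Theorem 1.** Let $\mathcal R(S)\subseteq[0,1]^K$, $S\subseteq[K]$, be nonempty, compact, convex and downward closed. Suppose they satisfy (C1)–(C3) and the nesting condition (1). For every $\eta>0$ there are a MAC and a number $n$ such that, for all $S$ simultaneously, $\frac1n\mathcal C(S)$ is within Hausdorff distance $\eta$ of $\mathcal R(S)$.

*Proof.* Choose the modes so that, for each $A$, their rate vectors form an $\eta/2$-net of $\mathcal R(A)$. Let $b\to\infty$ in Example 1, and apply Lemmas 1 and 4. ∎

For sum capacities, the nesting condition can always be arranged.

**Definition 3.** Let $\mathcal F_K$ be the set of monotone functions $f:2^{[K]}\to\mathbb R$ with $f(\emptyset)=1$ for which some $r\in[0,1]^K$ satisfies
$$r([K])=f([K]),\qquad r(S)\le f(S)\quad\text{for all }S\subseteq[K].$$

**Theorem 2.** For every $K\ge2$, the closure of the set of profiles of $K$-user discrete memoryless MACs is $\mathcal F_K$.

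*Proof.* The set $\mathcal F_K$ is a projection of a polytope, so it is closed. Given a MAC with $C(\emptyset)>0$, take $R\in\mathcal C([K])$ of maximal sum. By Proposition 1, the vector $r=R/C(\emptyset)$ shows that the profile lies in $\mathcal F_K$.

Conversely, let $f\in\mathcal F_K$, with vector $r$. Number the users so that $f(\{1\})\le\dots\le f(\{K\})$, and put
$$\mathcal R(S)=\{R:\ 0\le R\le r,\ R([K])\le f(S)\}.$$
Monotonicity gives (C1), the inequality $r(S)\le f(S)$ gives (C2), and $r_i\le1$ gives (C3). The numbering gives (1). The largest coordinate sum in $\mathcal R(S)$ is $f(S)$, because $f(S)\le r([K])$. Theorem 1 now yields profiles converging to $f$. ∎

**Remark 1 (two users).** The set $\mathcal F_2$ is given by
$$1\le f(\{i\})\le f(\{1,2\})\le2,\qquad i=1,2.$$
So $(f(\{1\}),f(\{2\}),f(\{1,2\}))$ can approach $(2,1,2)$, where one link gives the whole gain and the other gives none. It can also approach $(1,1,2)$, where both links are needed for any gain. The CL region is achievable with one link [3]. In both cases, therefore, the CL sum rate tends to half of the feedback sum capacity, which is the smallest possible fraction.

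**Remark 2 (three users).** Put $F=f(\{1,2,3\})$. The condition for the pair $\{i,j\}$ reads $r_k\ge F-f(\{i,j\})$, where $k$ is the third user. Hence, for the model of [10], the complete list of constraints is $f(\emptyset)=1$, monotonicity, and
$$F\le3,\qquad F\le1+f(\{i,j\})\quad(i\ne j),\qquad 2F\le f(\{1,2\})+f(\{1,3\})+f(\{2,3\}).$$

**Remark 3 (many users).** Averaging $r(S)\le f(S)$ over sets of size $s\ge1$ shows that some $s$ links achieve at least the fraction $s/K$ of the full-feedback sum capacity. The function $f(S)=\max(1,|S|)$ shows that this fraction cannot be improved. Taking $s=K-1$, if no proper subset of the links increases the sum capacity, then all of them together multiply it by at most $K/(K-1)$. The function equal to $1$ on proper subsets and to $K/(K-1)$ on $[K]$ lies in $\mathcal F_K$, so it is a limit of profiles.

## VI. Conclusion

We determined, up to scaling and closure, how the sum capacity of a MAC can depend on the set of encoders that receive feedback. The channels used have very large alphabets, and we do not decide which profiles are attained exactly. For entire capacity regions, our construction needs the nesting condition (1). We do not know whether Theorem 1 holds without it.

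## Appendix A: Proof of Proposition 1

Property (C1) holds because feedback may be ignored.

For (C3), let $X_{i,t}$ denote the whole input of user $i$. Memorylessness gives
$$I(M_i;Y^N|M_{-i})\le\sum_tI(X_{i,t};Y_t|X_{-i,t})\le N\max_{x_{-i}}\max_{P_{X_i}}I(X_i;Y|X_{-i}=x_{-i}).$$
By Fano's inequality, $R_i$ is at most the last maximum. User $i$ achieves that maximum without feedback when the others send constants.

For (C2), we may assume that $S$ and $T$ are nonempty. Take a full-feedback code of large length $N$, with error probability at most $\delta$ and rates at least $R_i-\delta$. Fix the messages of $T$ at values for which the conditional error probability is at most $\delta$. Call one use of the resulting code a *run*. Fano's inequality gives
$$I(M_i;\hat M_i)\ge(1-\delta)N(R_i-\delta)-1,\qquad i\in S.\tag{2}$$

Regard a run as one use of a memoryless channel. Give each user in $S$ an independent random outer code of length $L$ with i.i.d. uniform symbols, and decode the users separately. At any rates below (2), the ensemble error probability tends to zero as $L\to\infty$. Under this ensemble, the $L$ runs are i.i.d.

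It remains to execute the runs without feedback to $T$. We multiplex them, much as one does for a channel whose state is known at both ends. At step $t$ of a run, the required input of $T$ is a function of that run's earlier outputs. Let $p_t$ be its law on the joint input alphabet $\mathcal X_T$.

The transmission has $N$ rounds. In round $t$, the users in $T$ send each $a\in\mathcal X_T$ exactly $\lceil L(p_t(a)+\delta)\rceil$ times, in a fixed order. The receiver and all users in $S$ know which input each run requires. They assign step $t$ of each run, in order, to the first unused slot carrying that input. Spare slots are ignored.

Unless the slots run out, this reproduces the $L$ runs exactly. By the law of large numbers, the slots run out with probability tending to zero. Hence some choice of outer codes has vanishing error probability. The total length is at most $NL(1+\delta|\mathcal X_T|)+N|\mathcal X_T|$. Let $L\to\infty$, and then let $N\to\infty$ and $\delta\to0$. ∎

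## Appendix B: Proof of Lemma 2

We use the following fact, from the proof of Theorem 1 in [15]; see also [14]. Let $Q\ll P$ be distributions on a finite set, and let $Z_1,Z_2,\dots$ be i.i.d. with law $P$. Using additional independent randomness, one can select an index $J$ such that
$$Z_J\sim Q,\qquad \mathbb E\log J\le \mathrm{KL}(Q\|P)+2.\tag{3}$$

**Candidates.** Label the copies by distinct nonzero vectors $a\in\mathbb F_2^d$. For $1\le s\le m$, $\tau\ge1$ and $1\le e\le d$, draw independent functions $\gamma_{s,\tau,e}$ with the law of $g_s$. Put
$$Z^a_{s,\tau}=\sum_{e=1}^da_e\gamma_{s,\tau,e}.$$
Also draw independent variables $Z^a_{0,\tau}$ with the law of $V_0$. Let $\Gamma'$ consist of all these variables.

For fixed $a$, the candidates $Z^a_{s,\tau}$ are independent and have the laws of the corresponding components of $V$. Two distinct nonzero binary vectors are linearly independent. So the entire candidate arrays of any two copies are independent.

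**Selection.** Generate the components of $V^a$ in the order $s=0,\dots,m$. At step $s$, apply (3) to the candidates $(Z^a_{s,\tau})_{\tau\ge1}$, with fresh randomness. The target $Q$ is the conditional law of component $s$ of $V$, given $\Theta$, $\sigma$ and the components already selected. Call the selected index $J^a_s$. This gives part 1.

The law of $V$ is a product and $V$ is independent of $\Theta$. The chain rule therefore yields
$$\sum_{s=0}^m\mathbb E\log J_s^a\le I(V;\Theta,\sigma)+2(m+1)=H(\sigma|\Theta)+2(m+1).\tag{4}$$

**Description.** The string $\Lambda'$ first lists all values $\gamma_{s,\tau,e}(U_s)$ with $\tau\le2^\ell$, using at most $md\ell2^\ell$ bits. It then lists each $J_s^a$ in a prefix code of length at most $2\log J^a_s+1$. When $s\ge1$ and $J_s^a>2^\ell$, it appends $g_s^a(U_s)$, which takes at most $\ell\le\log J_s^a$ bits. When $J_s^a\le2^\ell$, that value is a sum of values already listed. This gives part 2.

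The description is prefix-free, and each pair $(a,s)$ contributes at most $3\log J^a_s+1$ bits. Part 3 follows from (4). ∎

## Appendix C: Proof of Lemma 3

**Step 1: Copies of the transmission.** Let $P\subseteq T$ be nonempty with $P\ne[K]$, and let $q$ be the largest index outside $P$. All inputs of the users in $P$ are functions of $M_P$. Write the requests at time $t$ as $(u_{P,t},u_{P^c,t})$, and define
$$\tilde G_t(\alpha,\beta)=G_t(\alpha,\beta+u_{P^c,t}),\qquad
\tilde h_{jk,t}=\begin{cases}h_{jk,t}+\phi_j(\cdot,u_{k,t}),&j\in P,\ k\notin P,\\ h_{jk,t},&\text{otherwise.}\end{cases}\tag{5}$$
Given the messages and the past, (5) is a bijection on the functions drawn at time $t$. The new functions are therefore uniform, mutually independent, and independent of the messages. Together with the messages, they determine the whole transmission.

Apply Lemma 2 with $\Theta=M_P$ and the following choices.

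- The $g_s$ are the functions $\tilde G_t(\cdot,0)$ with points $u_{P,t}$, and the functions $\tilde h_{jk,t}$ for $j\in P$ with points $u_{j,t}$. Thus $m\le K^2N$.
- $V_0$ consists of $M_{P^c}$ and all remaining values of the functions in (5).
- $\sigma=\sigma_P$ consists, for all $t$, of the state, the checks $c_{jk,t}$ with $j\notin P$, and the values $\phi_j(u_{j,t},u_{k,t})$ with distinct $j,k\in P$.
- $\nu=\lceil2D_{q+1}/\varepsilon\rceil$ and $d=2\ell$. For large $b$ we have $\nu<n=2^d$.

The last part of $\sigma_P$ is a function of $M_P$, so $H(\sigma_P|M_P)=O(N\ell_q)$. Since $\ell_q/\ell_{q+1}=\varepsilon^2$,
$$H(\Lambda')=O(N\ell^2\sqrt n)+O\Big(\frac{Nn\ell_q}{\varepsilon\ell_{q+1}}\Big)=O(\varepsilon nN).$$

Call the transmission determined by $(M_P,V^a)$ a *$P$-copy*. Almost surely it has the same $\sigma_P$ as the true transmission. In particular, it has the same states. The users in $P$ have the same inputs in it as in the true transmission.

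Carry this out for every such $P$, with independent auxiliary randomness. Let $\Gamma$ consist of all the $\Gamma'$ and the true functions $G_t,h_{jk,t}$. Let $\Lambda$ consist of all the $\Lambda'$, all the $\sigma_P$, and the true checks and states. The items other than the $\Lambda'$ take $O(N\ell)$ bits. So $\Gamma$ is independent of the messages, $H(\Lambda)=O(\varepsilon nN)$, and part 1 holds.

**Step 2: The copies can be followed.** Let $i\in P$. We claim that, in each $P$-copy, the inputs at time $t$ of all users other than $i$ are functions of $(M_{-i},\Gamma,\Lambda,\hat X_i^{t-1})$.

Suppose the copy's outputs before time $t'\le t$ are known. The inputs at time $t'$ of the users outside $P$ follow from their messages, which are in $V_0^a$. Those of $P\setminus\{i\}$ follow from $M_{-i}$.

If $t'<t$, we also recover the copy's output at time $t'$. Inverting (5) gives its random functions. Its check $c$ is $\tilde G_{t'}(u_{P,t'},0)$. For $j\in P$, its check $c_{jk}$ is $\tilde h_{jk,t'}(u_{j,t'})$, plus $\phi_j(u_{j,t'},u_{k,t'})$ when $k\in P$. These values are supplied by part 2 of Lemma 2 and by $\sigma_P$. The other checks and the state are in $\sigma_P$. If the channel is open, the only payload still missing is that of user $i$, which equals $\hat X_{i,t'}$. The claim follows by induction.

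We now fix $t$ and build the lists in three steps.

**Step 3: Unlisted payloads vary among the copies.** For $P$ as above and $k\notin P$, call $x$ *heavy* if
$$\Pr(X_{k,t}=x\mid M_P,\sigma_P)>n^{-3},$$
and *light* otherwise. Put the at most $n^3$ heavy values into $\mathcal L_{k,t}$. They are determined by $(M_{-k},\Lambda)$.

Let $\lambda$ be the conditional probability, given $(M_P,\sigma_P)$, that $X_{k,t}$ is light. The event that $X_{k,t}$ is light and $\lambda<\varepsilon$ has probability at most $\varepsilon$.

Suppose $\lambda\ge\varepsilon$. The number of $P$-copies in which user $k$ has a light payload has conditional mean $\nu\lambda\ge2D_{q+1}$. By pairwise independence, its variance is at most its mean. By Chebyshev's inequality, it is below $D_{q+1}$ with probability at most $2/D_{q+1}$. The probability that some two copies have the same light payload is at most $\nu^2n^{-3}\le1/n$.

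Hence, outside an event of probability $O(\varepsilon)$, for all $P$ and $k\notin P$,
$$k\in Q_t\ \Longrightarrow\ \text{user $k$ has at least $D_{q+1}$ distinct payloads at time $t$ among the $P$-copies.}\tag{6}$$

**Step 4: Two users without feedback.** For each ordered pair of distinct $i,k\in T$, define
$$\mathcal H=\{x:\Pr(X_{k,t}=x)>n^{-3}\},$$
$$\mathcal B=\Big\{x:\ \max_z\Pr\big(X_{k,t}\notin\mathcal H,\ \phi_i(x,X_{k,t})=z\big)\ge\varepsilon\Big\}.$$
Put $\mathcal H$ into $\mathcal L_{k,t}$ and $\mathcal B$ into $\mathcal L_{i,t}$. Both sets are deterministic.

To bound $|\mathcal B|$, draw $D_i$ independent samples of $X_{k,t}$. For each $x\in\mathcal B$, the probability that the samples are distinct and $\phi_i(x,\cdot)$ is constant on them is at least $(\varepsilon-D_in^{-3})^{D_i}\ge(\varepsilon/2)^{D_i}$. Since $\phi_i$ is $i$-separating, this happens for fewer than $D_i$ values of $x$ at once. Therefore
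$$|\mathcal B|\le D_i(2/\varepsilon)^{D_i}\le2^{O((n/b)\log b)}\le2^{O(\varepsilon n)}.$$

Neither user has feedback, so $X_{k,t}$ is independent of $(X_{i,t},z_{ik,t})$. By the definition of $\mathcal B$,
$$\Pr\big(i,k\in Q_t,\ z_{ik,t}=\phi_i(X_{i,t},X_{k,t})\big)\le\varepsilon.\tag{7}$$

**Step 5: Reconstruction.** For each $P$ and $i\in P$, examine the $P$-copies at time $t$ and add the following values to $\mathcal L_{i,t}$.

- **(α)** Suppose the payload tuple $x_{-i}$ takes at least $D_{K+1}$ values among the copies. For each good $G'$ presented in the first copy by a user other than $i$, add every $x_i$ for which $G'(x_i,\cdot)$ is constant on those values.
- **(β)** For each $k\ne i$ whose payload takes at least $D_i$ values among the copies, add every $x_i$ for which $\phi_i(x_i,\cdot)$ is constant on those values.

By Definition 2, these rules add $O(n)$ values. By Step 2, they use only $(M_{-i},\Gamma,\Lambda,\hat X_i^{t-1})$. The lists are now complete. They have the required size and satisfy part 2.

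**Step 6: Proof of part 3.** Exclude the failure of (6) and all the events in (7). Their total probability is $O(\varepsilon)$.

Suppose the channel opens in mode $(A,r)$ with $r\notin\mathcal R(S)$, and that $Q_t\not\subseteq S$ and $|Q_t|\ge2$. Then $Q_t$ contains distinct users $i\in T$ and $k$. Since $r\in\mathcal R(A)$, property (C1) gives a user $j\in A\cap T$. If $k=j$, exchange the names of $i$ and $k$, which are then both in $T$. We may thus assume $k\ne j$. The case $i=j$ is allowed.

*Case 1: $A\ne\{i\}$.* Take $P=\{i,j\}$, so that $k\notin P$. Every $P$-copy opens in mode $(A,r)$. In every copy, user $j$ presents its true ticket $(G',c')$ and user $i$ sends its true payload. By (b), $G'$ is good and $G'(X_{i,t},\cdot)$ is constant on the copies' tuples $x_{-i}$. By (6), there are at least $D_{q+1}\ge D_{K+1}$ such tuples.

The set $A$ contains a user other than $i$, and by (b) that user presents $G'$ in the first copy. Rule (α) therefore puts $X_{i,t}$ into $\mathcal L_{i,t}$, contradicting $i\in Q_t$.

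*Case 2: $A=\{i\}$.* If $S$ contained an index $k'\ge i$, then (1) and (C1) would give $r\in\mathcal R(\{k'\})\subseteq\mathcal R(S)$. Hence $\{i,\dots,K\}\subseteq T$.

If $k>i$, then $k\in T$, and (c) shows that the excluded event (7) has occurred.

If $k<i$, take $P=\{i,\dots,K\}$, for which $q+1=i$. By (6), the payload of user $k$ takes at least $D_i$ values among the $P$-copies. By (c), the function $\phi_i(X_{i,t},\cdot)$ equals the true key $z_{ik,t}$ on all of them. Rule (β) puts $X_{i,t}$ into $\mathcal L_{i,t}$, again a contradiction. ∎
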